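# A Short Proof of the Zames–Falb Convergence Test for Gradient-Flow Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakob and Iannelli gave a Zames–Falb test for a gradient flow in feedback with a stable linear plant, where the cost is a smooth convex function of the output and an optimal steady state exists. Feasibility of a matrix inequality at one gain implies boundedness and, under a strictness condition, convergence at all smaller gains. The static case contains the classical timescale-separation bound. This paper gives a short proof of these results. A reduction of the gain is moved into the gradient signal, so one certificate serves all smaller gains and the resulting slack bounds the energy of that signal. Monotonicity then gives convergence to a single minimizer, without rank or uniqueness assumptions. We use the classical multiplier class, in which the kernel is nonnegative unless the centered cost is even. The original statement omits this sign condition, and we show by a counterexample that it fails without it.

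## I. Introduction

Feedback optimization steers a plant to an optimal steady state by feeding measurements to an optimization algorithm. The gain of the algorithm sets its speed, and too large a gain can destabilize the loop. A basic task is therefore to certify an interval of safe gains.

Singular perturbation arguments give an explicit interval [2]; see [3] for a recent discrete-time treatment. Integral quadratic constraints (IQCs) instead lead to linear matrix inequalities (LMIs) [4]. Jakob and Iannelli [1] connected the two approaches. Their main stability theorem, consisting of Proposition 4 and Corollary 5 of [1], derives an interval of gains from a Zames–Falb LMI and shows that it contains the interval of [2]. The loop has an integrator and the cost is merely convex, so the LMI cannot be strict. The same difficulty arises in low-gain integral control, where circle and Popov criteria are available [5].

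The proof in [1], the only one we know, works on the matrices. It removes the integrator block, forms a reduced realization, and takes a Schur complement to obtain a matrix-convex quadratic function of the gain. It concludes with Barbalat's lemma and a rank argument. We work on the signals and need none of these steps. The contributions are as follows.

1. We prove the test for a Hurwitz plant, a smooth convex output cost with an optimal steady state, and classical Zames–Falb multipliers. The passage to smaller gains reduces to the identity $Lq-\theta p=(Lq-p)+(1-\theta)p$.
2. We verify the timescale-separation bound by completing one square.
3. We show that the classical sign condition on the multiplier, which is not stated in [1], cannot be omitted. This example plays no part in the proofs of the first two items.

No result of [1] is used, and we include a proof of the IQC. Absorbing a gain into the nonlinearity is a familiar device in absolute stability, as in the homotopy of [6]. Our last step is a form of Opial's argument [7].

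**Organization.** Section II describes the closed loop. Section III states the test and the explicit bound, Section IV discusses the sign condition, and Section V concludes. The complete proof is in Appendices A–C, and the counterexample is in Appendix D.

**Notation.** We write $\|\cdot\|$ for the Euclidean and induced norms, $\mathrm{col}$ for vertical concatenation, and $\langle a,b\rangle_T=\int_0^T a(t)^\top b(t)\,dt$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A *filter* is a scalar, proper, stable, real rational transfer function $H$. Its impulse response $h$ is a measure on $[0,\infty)$, with the feedthrough as an atom at $0$, and $\|H\|_1$ is the total variation of $h$. The componentwise response to $r$ from zero initial state is $H[r]$.

## II. Problem Formulation

### A. The Plant and the Gradient-Flow Controller

For a constant disturbance $w$, consider

$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww. \tag{1}$$

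With $A$ invertible, define

$$\Pi_{xu}=-A^{-1}B,\quad \Pi_{xw}=-A^{-1}B_w,\quad \Pi_{yu}=D+C\Pi_{xu},\quad \Pi_{yw}=D_w+C\Pi_{xw}.$$

The steady-state problem and the controller with gain $\varepsilon>0$ are

$$\min_{u,y}\ \Phi(y)\quad\text{s.t.}\quad y=\Pi_{yu}u+\Pi_{yw}w, \tag{2}$$

$$\dot u=-\varepsilon\,\Pi_{yu}^\top\nabla\Phi(y). \tag{3}$$

**Assumption 1.** The matrix $A$ is Hurwitz, $\Phi$ is convex and $L$-smooth, and (2) has a solution $(u^\star,y^\star)$.

This is the setting of [1, Sec. III-C] without the rank condition on $\Pi_{yu}$. We take $L>0$, since for $L=0$ the input is constant and optimal and the state converges.

### B. Centered Coordinates

Let $\tilde u=u-u^\star$, $e=x-\Pi_{xu}u-\Pi_{xw}w$, $q=y-y^\star$, and

$$f(q)=\Phi(y^\star+q)-\Phi(y^\star)-\nabla\Phi(y^\star)^\top q .$$

The function $f$ is convex and $L$-smooth, with $f(0)=0$ and $\nabla f(0)=0$. Since $\Pi_{yu}^\top\nabla\Phi(y^\star)=0$, problem (2) amounts to minimizing $f(\Pi_{yu}\tilde u)$. The closed loop consists of the linear system

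$$\dot{\tilde u}=-\varepsilon\Pi_{yu}^\top p,\qquad \dot e=Ae+\varepsilon\Pi_{xu}\Pi_{yu}^\top p,\qquad q=\Pi_{yu}\tilde u+Ce \tag{4}$$

and the feedback $p=\nabla f(q)$. Its vector field is globally Lipschitz, so solutions exist for all $t\ge0$.

## III. Stability Analysis by Gain Rescaling

### A. An IQC for Convex Gradients

Call a filter $H$ *admissible* if $\|H\|_1\le1$ and

$$h\ge0\quad\text{or}\quad f\text{ is even}. \tag{5}$$

These are the conditions of Zames and Falb [8]; see [9] for vector nonlinearities and [10] for an exposition. Throughout, $M=1-H$.

**Lemma 1 (Zames–Falb IQC).** *Let Assumption 1 hold and let $H$ be admissible. For every continuous signal $q$, with $p=\nabla f(q)$,*

$$\langle p,M[Lq-p]\rangle_T\ge0\qquad\text{for all }T\ge0 .$$

*Proof:* See Appendix A.

We also note that causality and Young's convolution inequality give, for every continuous $p$,

$$\langle p,M[p]\rangle_T\ge(1-\|H\|_1)\langle p,p\rangle_T\ge0. \tag{6}$$

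### B. The Convergence Test

Let $(A_H,B_H,C_H,D_H)$ realize $H$, and append to (4) the equations

$$\begin{aligned}\dot x_H&=(A_H\otimes I)x_H+(B_H\otimes I)(Lq-p),\\ \psi&=(1-D_H)(Lq-p)-(C_H\otimes I)x_H .\end{aligned} \tag{7}$$

Thus $\psi=M[Lq-p]$ when $x_H(0)=0$. With $\zeta=\mathrm{col}(\tilde u,e,x_H)$, write (4) and (7) as $\dot\zeta=\mathcal A\zeta+\mathcal B(\varepsilon)p$. Let $\Lambda(\mathcal X,\lambda,\varepsilon)$ be the symmetric matrix of the quadratic form

$$(\zeta,p)\ \mapsto\ 2\zeta^\top\mathcal X\big(\mathcal A\zeta+\mathcal B(\varepsilon)p\big)+2\lambda\,p^\top\psi . \tag{8}$$

This is the LMI matrix of [1, Prop. 4]. Deleting the rows and columns of $\tilde u$ from $\mathcal X$ and $\Lambda$ gives $\mathcal X_0$ and $\Lambda_0$. At $\varepsilon=0$, the matrix $\Lambda_0$ depends on $\mathcal X$ only through $\mathcal X_0$.

Put $V=\zeta^\top\mathcal X\zeta$. If $\Lambda(\mathcal X,\lambda,\varepsilon)\preceq0$, integration of (8) gives

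$$V(T)+2\lambda\langle p,M[Lq-p]\rangle_T\le V(0) \tag{9}$$

along (4) and (7), for $x_H(0)=0$ and *any* continuous input $p$.

**Proposition 2.** *Let Assumption 1 hold and let $H$ be admissible. Suppose that $\Lambda(\mathcal X,\lambda,\bar\varepsilon)\preceq0$ for some $\mathcal X\succ0$, $\lambda>0$ and $\bar\varepsilon>0$.*

*(i) For every $\varepsilon\in(0,\bar\varepsilon]$, all trajectories of (1), (3) are bounded.*

*(ii) If also $\Lambda_0(\mathcal X_0,\lambda,0)\prec0$, then for every $\varepsilon\in(0,\bar\varepsilon)$ each trajectory converges, and the limit of $(u,y)$ solves (2).*

*Proof:* See Appendix B.

Let $\varepsilon^\star_{\rm ZF}$ be the supremum of the gains at which $\Lambda\preceq0$ is feasible with $\mathcal X\succ0$, $\lambda>0$ and $H$ admissible. In [1] it is taken to be a maximum. The choice $\bar\varepsilon=\varepsilon^\star_{\rm ZF}$ then gives Proposition 4 of that paper, with (5) made explicit.

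The proof rests on the fact that (4) depends on $\varepsilon$ and $p$ only through their product. A trajectory at gain $\theta\bar\varepsilon$ is therefore a trajectory at gain $\bar\varepsilon$ with input $\theta p$, and (9) applies with the given certificate.

**Remark 1.** This route also avoids two gaps in [1, App. C]. That proof takes the $(\tilde u,\tilde u)$ block of $\Lambda$ to be zero, which need not hold when $\mathcal X$ couples $\tilde u$ and $x_H$. It also infers $y\to y^\star$ from $p\to0$, which can fail when minimizers are not unique.

**Remark 2.** For $h\ge0$, the extra condition in (ii) can be dropped. The case $\Pi_{yu}=0$ is trivial. Otherwise, drive (4) and (7) at gain $\bar\varepsilon$ by a constant $p$ with $\Pi_{yu}^\top p\ne0$. Then $\tilde u$ is a ramp, $e$ is bounded, and $V(T)$ grows at least quadratically. If $M(0)=0$, then $M[Lq-p]$ is bounded, contradicting (9). Hence $\|H\|_1=H(0)<1$, and (6) supplies the strict bound needed in Step 2 of Appendix B.

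### C. The Timescale-Separation Bound

Define $\varepsilon^\star_{\rm static}$ in the same way as $\varepsilon^\star_{\rm ZF}$, but with $H=0$.

**Corollary 3.** *Let Assumption 1 hold, and let $X,Q\succ0$ satisfy $A^\top X+XA=-Q$. Put $\ell=L\|C\|\|\Pi_{yu}\|$. Then, whenever the quotient is defined,*

$$\varepsilon^\star_{\rm ZF}\ \ge\ \varepsilon^\star_{\rm static}\ \ge\ \varepsilon_{\rm SP}:=\frac{\lambda_{\min}(Q)}{2\|X\Pi_{xu}\|\,\ell}.$$

*Moreover, for $H=0$ and $\lambda>0$, the inequality $A^\top X+XA+\frac{\lambda L^2}{2}C^\top C\prec0$ implies $\Lambda_0(X,\lambda,0)\prec0$.*

*Proof:* See Appendix C.

This is Corollary 5 of [1]. The certificate in Appendix C satisfies both conditions of Proposition 2, so the loop converges for all $0<\varepsilon<\varepsilon_{\rm SP}$.

## IV. The Role of the Sign Condition

The statements in [1] require only $\|H\|_1\le1$. Without (5), both parts of Proposition 2 fail, even with an invertible $\Pi_{yu}$ and a strongly convex cost.

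**Proposition 4.** *There exist a plant with $A$ Hurwitz and $\Pi_{yu}\in\mathbb R^{4\times4}$ invertible, a strongly convex $L$-smooth cost with $L=2$, a filter with $\|H\|_1=1$, and $\mathcal X\succ0$, such that*

$$\Lambda(\mathcal X,1,1)\preceq0,\qquad \Lambda_0(\mathcal X_0,1,0)\prec0,$$

*while the closed loop with $\varepsilon=3/4$ has an unbounded trajectory.*

*Proof:* See Appendix D.

Condition (5) is thus a correction to the statement of [1]. The example uses the known fact that multipliers for odd nonlinearities can reach phases unavailable to those with $h\ge0$; see [12].

## V. Conclusion

For a stable plant, a smooth convex output cost with an optimal steady state, and an admissible multiplier, the test of [1] follows from one dissipation inequality applied to a rescaled input. The LMI is never transformed or solved again at a smaller gain. Once the centered gradient is square integrable, monotonicity selects a single limit among the minimizers.

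## Appendix

### A. Proof of Lemma 1

We follow the area argument of [8], with the potential used in discrete time in [11]. Every convex $L$-smooth function satisfies [13, Thm. 2.1.5]

$$f(b)\ge f(a)+\nabla f(a)^\top(b-a)+\tfrac1{2L}\|\nabla f(b)-\nabla f(a)\|^2 .$$

With $W(a)=Lf(a)-\frac12\|\nabla f(a)\|^2$ and $R(a)=La-\nabla f(a)$, this reads

$$\nabla f(a)^\top\big(R(a)-R(b)\big)\ge W(a)-W(b).$$

Taking $a=0$ gives $W\ge0$. Taking $b=0$ then gives $\nabla f(a)^\top R(a)\ge0$.

Extend $q$ by zero to negative times. Let $r=R(q)=Lq-p$ and $r_\tau(t)=r(t-\tau)$ for $\tau\ge0$. The choice $a=q(t)$, $b=q(t-\tau)$ yields

$$\langle p,r-r_\tau\rangle_T\ge\int_{T-\tau}^TW(q(t))\,dt\ge0 .$$

If $f$ is even, the choice $b=-q(t-\tau)$ likewise yields $\langle p,r+r_\tau\rangle_T\ge0$. In either case of (5),

$$\langle p,H[r]\rangle_T=\int\langle p,r_\tau\rangle_T\,h(d\tau)\le\|H\|_1\langle p,r\rangle_T\le\langle p,r\rangle_T .\qquad\blacksquare$$

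### B. Proof of Proposition 2

Fix a closed-loop trajectory at gain $\varepsilon=\theta\bar\varepsilon$, where $0<\theta\le1$.

*Step 1: Boundedness.* The signals $\tilde u,e,q$ also solve (4) with gain $\bar\varepsilon$ and input $\theta p$. Append (7) with this input and $x_H(0)=0$. By (9),

$$V(T)+2\lambda\theta\,\langle p,M[Lq-\theta p]\rangle_T\le V(0).$$

Since $Lq-\theta p=(Lq-p)+(1-\theta)p$, Lemma 1 gives

$$V(T)+2\lambda\theta(1-\theta)\langle p,M[p]\rangle_T\le V(0). \tag{10}$$

By (6), $V(T)\le V(0)$ for all $T$. As $\mathcal X\succ0$, this proves (i).

*Step 2: Finite energy.* Now let $\theta<1$ and $\Lambda_0(\mathcal X_0,\lambda,0)\preceq-\delta I$ with $\delta>0$. Feed the signal $p$ into a second copy of (4) and (7), with gain $0$ and zero initial state. In this copy $\tilde u$, $e$ and $q$ vanish, and $\psi=-M[p]$. Integrating (8) and dropping the nonnegative final storage gives

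$$2\lambda\langle p,M[p]\rangle_T\ge\delta\langle p,p\rangle_T .$$

Together with (10), this shows $p\in\mathcal L_2$. Since $A$ is Hurwitz, the original trajectory satisfies $e\in\mathcal L_2$ and $e(t)\to0$.

*Step 3: Convergence.* Because $p\in\mathcal L_2$ and $\tilde u$ is bounded, there are times $t_k\to\infty$ with $p(t_k)\to0$ and $\tilde u(t_k)\to\bar u$ for some $\bar u$. By continuity $\nabla f(\Pi_{yu}\bar u)=0$, so $u^\star+\bar u$ is optimal. Monotonicity of $\nabla f$ gives $p^\top(q-\Pi_{yu}\bar u)\ge0$, and therefore

$$\frac{d}{dt}\|\tilde u-\bar u\|^2=-2\varepsilon\,p^\top(q-Ce-\Pi_{yu}\bar u)\le2\varepsilon\,p^\top Ce .$$

The right-hand side is integrable. Hence, as $k\to\infty$,

$$\sup_{t\ge t_k}\|\tilde u(t)-\bar u\|^2\le\|\tilde u(t_k)-\bar u\|^2+2\varepsilon\int_{t_k}^\infty|p^\top Ce|\,dt\ \longrightarrow\ 0 .$$

Thus $\tilde u\to\bar u$ and $e\to0$, which proves (ii). $\blacksquare$

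### C. Proof of Corollary 3

The first inequality holds because $H=0$ is admissible. For the second, we check the certificate of [1] directly at $\varepsilon=\varepsilon_{\rm SP}$. Put

$$\mu=\lambda_{\min}(Q),\qquad c=L\|C\|,\qquad \lambda=\frac{\mu}{2c^2},\qquad \mathcal X=\mathrm{diag}\Big(\frac{\lambda L}{\varepsilon}I,\ X\Big).$$

For $H=0$ we have $\psi=Lq-p$. The terms containing $\tilde u$ cancel in (8), leaving

$$-e^\top Qe+2e^\top\big(\varepsilon X\Pi_{xu}\Pi_{yu}^\top+\lambda LC^\top\big)p-2\lambda\|p\|^2 .$$

Each of the two matrices in parentheses has norm at most $\mu/(2c)$. The form is therefore at most $-\mu(\|e\|-\|p\|/c)^2\le0$, so $\varepsilon_{\rm SP}$ is feasible.

For any $\lambda>0$, the quadratic form of $\Lambda_0(X,\lambda,0)$ equals

$$e^\top\Big(-Q+\tfrac{\lambda L^2}{2}C^\top C\Big)e-2\lambda\big\|p-\tfrac L2Ce\big\|^2,$$

which proves the last claim. Its hypothesis holds for the $\lambda$ chosen above, since $\lambda c^2/2=\mu/4<\mu$. $\blacksquare$

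### D. Proof of Proposition 4

*The cost.* Identify $\mathbb R^4$ with $\mathbb C^2$, and set

$$F(q)=\tfrac12\|q\|^2-a\,\frac{\operatorname{Im}(q_1^2\bar q_2)}{\|q\|},\qquad F(0)=0 .$$

The quotient is smooth away from $0$ and positively homogeneous of degree two, so its gradient is globally Lipschitz. Fix $a>0$ so small that $F$ is strongly convex and $\frac32$-smooth. Let $\Phi=\frac43F$ and $L=2$.

For $\eta,\sigma>0$, put $s_1=\sigma+i$, $s_2=\sigma+2i$, and consider the unbounded signal

$$q(t)=(e^{s_1t},\ \eta e^{s_2t}).$$

The function $\operatorname{Im}(q_1^2\bar q_2)$ vanishes along this signal and has gradient $(2i\bar q_1q_2,\,-iq_1^2)$. With $b=a/\sqrt{1+\eta^2}$, it follows that

$$\nabla F(q(t))=(k_1q_1(t),\,k_2q_2(t)),\qquad k_1=1-2ib\eta,\qquad k_2=1+ib/\eta. \tag{11}$$

*The filter.* For $\delta>0$ and an integer $n\ge1$, let

$$H(s)=-\big(1+(\pi+\delta)s/n\big)^{-n}.$$

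Its impulse response is the negative of a probability density, so $\|H\|_1=1$. We have $M(0)=2$ and $M(\infty)=1$, and $M$ has no zeros in the closed right half-plane. On the imaginary axis, $|H|\le1$ gives $2\operatorname{Re}M\ge|M|^2$.

As $n\to\infty$, $M(s)$ tends to $1+e^{-(\pi+\delta)s}$. For this limit,

$$M(2i)=2+O(\delta),\qquad -\frac{M(i)}{k_1}=\frac{\delta(2b\eta-i)}{|k_1|^2}+O(\delta^2).$$

Choose $\eta$ small, then $\delta$ small, then $n$ large. This makes $1/k_2+1/(2M(2i))$ as close to $1/4$ as desired, and gives

$$-M(i)/k_1=\nu_1-i\gamma_1\qquad\text{with } 0<\nu_1<1,\quad \gamma_1>0 .$$

Set $\nu_2=1/2$ and $\gamma_2=\sigma$.

*The plant.* For small $\sigma>0$, there are filters $E_1,E_2$ with

$$E_j(\infty)=\nu_j,\qquad \sup_\omega|E_j(i\omega)|^2<\nu_j,\qquad E_j(s_j)=\frac1{k_j}+\frac{\nu_j+\gamma_j/s_j}{M(s_j)}. \tag{12}$$

To see this, start from

$$\nu_1\frac{s^2+1}{(s+1)^2}\qquad\text{and}\qquad\frac{s^2+2s+4}{2(s+2)^2}.$$

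Their peak gains are $\nu_1$ and $\nu_2$, so they meet the first two requirements. They take the values $0$ at $i$ and $1/4$ at $2i$, respectively. At $\sigma=0$, the third requirement thus holds exactly for $j=1$ and with arbitrarily small error for $j=2$. For small $\sigma>0$, remove the errors by adding $(\alpha_js+\beta_j)/(s+1)^2$ with small real $\alpha_j,\beta_j$. This is possible because $\operatorname{Im}s_j=j$, and it preserves the first two requirements.

Define

$$g_j(s)=\frac{\nu_j+\gamma_j/s}{M(s)}-E_j(s).$$

By (12), $g_j$ is strictly proper and $g_j(s_j)=-1/k_j$. Let $g,E,\nu,\Pi$ be block diagonal, with blocks $g_jI_2$, $E_jI_2$, $\nu_jI_2$ and $\sqrt{\gamma_j/2}\,I_2$. Take as the plant a minimal realization of the proper stable matrix $sg(s)\Pi^{-1}$, with $w=0$. Then $\Pi_{yu}=\Pi$ and $u^\star=y^\star=0$, and (4) has transfer matrix $-g$ from $\varepsilon p$ to $q$.

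At $\varepsilon=3/4$ the feedback is $\varepsilon p=\nabla F(q)$. Since (4) has no eigenvalue with positive real part, it has an exponential solution for the input (11). The output of this solution has components $-g_j(s_j)k_jq_j=q_j$. It is therefore an unbounded closed-loop trajectory.

*The certificate.* Realize $H$ with $A_H$ Hurwitz. Replace $\varepsilon p$ in (4) by an independent input $v$, keep $p$ in (7), and set

$$z=\mathrm{col}\big(e,\ x_H+2(A_H^{-1}B_H\otimes I)\Pi\tilde u\big).$$

Substitution gives $\dot z=\bar Az+\bar B\,\mathrm{col}(p,v)$ with $\bar A$ Hurwitz, and $\psi=4\Pi\tilde u+\chi$ with $\chi$ linear in $(z,p)$. In the frequency domain, $q=-gv$ and $\tilde u=-\Pi v/s$, so

$$\chi=-Mp-2(\nu-ME)v .$$

Consider the quadratic form $S=2p^\top\chi+4v^\top\nu(p-v)$. On the subspace $z=(i\omega I-\bar A)^{-1}\bar B\,\mathrm{col}(p,v)$, its Hermitian extension equals

$$\begin{aligned}&-2(\operatorname{Re}M)\|p\|^2+4\operatorname{Re}(p^*MEv)-4v^*\nu v\\ &\qquad\le-\|\overline Mp-2Ev\|^2-4\big(v^*\nu v-\|Ev\|^2\big).\end{aligned}$$

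By (12) and $M\neq0$, this is negative definite for every $\omega\in\mathbb R\cup\{\infty\}$. For Hurwitz $\bar A$, the strict Kalman–Yakubovich–Popov lemma [14] states that this property is equivalent to the existence of a symmetric $\mathcal X_0$ for which

$$2z^\top\mathcal X_0\big(\bar Az+\bar B\,\mathrm{col}(p,v)\big)+S \tag{13}$$

is negative definite in $(z,p,v)$. Setting $p=v=0$ gives a strict Lyapunov inequality, so $\mathcal X_0\succ0$.

Define $\mathcal X\succ0$ by $\zeta^\top\mathcal X\zeta=4\|\tilde u\|^2+z^\top\mathcal X_0z$; its lower block is $\mathcal X_0$. For $\lambda=\varepsilon=1$, the terms $\pm8p^\top\Pi\tilde u$ cancel in (8), leaving (13) with $v=p$. Thus $\Lambda(\mathcal X,1,1)\preceq0$. Finally, (13) with $v=0$ is the form of $\Lambda_0(\mathcal X_0,1,0)$, which is therefore negative definite. $\blacksquare$

## References

[1] F. Jakob and A. Iannelli, "A generalized plant perspective on linear-convex feedback optimization," arXiv preprint, June 2026.

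[2] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Stability of dynamic feedback optimization with applications to power systems," arXiv:1810.06079, 2018.

[3] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

[4] Z. E. Nelson and E. Mallada, "An integral quadratic constraint framework for real-time steady-state optimization of linear time-invariant systems," arXiv:1710.10204, 2017.

[5] T. Fliegner, H. Logemann, and E. P. Ryan, "Absolute stability and integral control," *Int. J. Control*, vol. 79, no. 4, pp. 311–326, 2006.

[6] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, pp. 819–830, 1997.

[7] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591–597, 1967.

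[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[9] M. G. Safonov and V. V. Kulkarni, "Zames–Falb multipliers for MIMO nonlinearities," *Int. J. Robust Nonlinear Control*, vol. 10, pp. 1025–1038, 2000.

[10] M. C. Turner, "Zames–Falb multipliers: don't panic," arXiv:2106.15913, 2021.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[12] S. Wang, J. Carrasco, and W. P. Heath, "Phase limitations of Zames–Falb multipliers," *IEEE Trans. Autom. Control*, vol. 63, no. 4, pp. 947–959, 2018.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, no. 1, pp. 7–10, 1996.
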